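# Combining panel forecasts with fixed T: One spare period and the minimax cost of estimating the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pesaran, Pick and Timmermann (2024) derive the optimal weight for combining individual and pooled forecasts in linear panels with weakly exogenous regressors and correlated heterogeneity. Their formula holds for fixed $T$, but their estimator of it needs $T\to\infty$. We show that the weight is in general not identified from the estimation sample, and that under stationarity one additional period identifies it. With $N$ units, an estimation window of length $T$ and $H\ge1$ additional periods, a closed-form estimator is $\sqrt N$-consistent for fixed $T$. Its excess mean squared forecast error is of order $\{1+\log^+(T/H)\}/(NT)$, uniformly in $T$ and in the degree of heterogeneity. With $H=0$ the order is $\log T/(NT)+T^{-2}$. Both rates, including the logarithm in the first, are minimax when $N$ is large relative to $T$. The upper bounds need no mixing condition, parametric error law or model of the feedback. They extend to fixed effects, matrix and unit-specific weights.

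## 1 Introduction

A forecaster with a short panel must weigh the noise in unit-by-unit estimates against the bias that comes from pooling. Pesaran, Pick and Timmermann (2024), henceforth PPT, solve this problem at the population level. Their Proposition 3 gives the combination weight that minimizes the average mean squared forecast error (MSFE), for fixed $T$ and large $N$, allowing for lagged outcomes and for coefficients that are correlated with the regressors. The weight depends on finite-sample moments of the individual estimators, which PPT estimate by large-$T$ approximations. The feasible theory therefore excludes short panels, where combination matters most.

In this paper, we determine when, and how accurately, the optimal weight can be estimated. Let the forecasts use the last $T$ periods, and let $H\ge 0$ earlier periods be on record. We call these *spare periods*. They are available whenever forecasts use a rolling window, as in both of PPT's applications, and one can always be created by shortening the window by one observation. Our results are expressed in terms of

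$$
r_{NT}=\frac{\ell}{NT}+\frac{\mathbf 1\{H=0\}}{T^2},\qquad \ell=1+\log^+\frac{T}{\max(H,1)} . \tag{1}
$$

We first construct a weight whose excess MSFE is $O_p(r_{NT})$, with no restriction on the relative size of $N$ and $T$. With one spare period and fixed $T$, it lies within $O_p(N^{-1/2})$ of the optimal weight, which is the order of the remainder in PPT's infeasible formula. By comparison, the excess MSFE of PPT's estimator can be of order $1/T$, as large as the whole gain from combination.

We then prove lower bounds. Without a spare period, two stationary models can generate identically distributed data and have different optimal weights, so that a loss of order $T^{-2}$ is unavoidable for every $N$. With spare periods and large $N$, the rate $\ell/(NT)$ cannot be improved. We also show that our stationarity condition cannot be weakened to the one used by PPT.

**Related literature.** Kutta, Schumann and Dette (2025) give confidence intervals for the difference between pooled and individual MSFEs. They allow serially correlated errors, but require regressors independent of the errors, $T\to\infty$, and $N$ of smaller order than $T^2$. Brownlees and Morozov (2022) study unit averaging for moderate or large $T$. For short panels, Liu, Moon and Schorfheide (2020) use Gaussian errors and a common autoregressive coefficient, Song, Lee and Ng (2026) allow heterogeneous dynamics within a parametric likelihood, and Giacomini, Lee and Sarpietro (2023) consider heterogeneous intercepts.

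The closest antecedent of our method is Kwon (2023, Section 4), who tunes a shrinkage forecast of fixed effects on the last observed period and extrapolates by stationarity. Minimizing an unbiased risk estimate to compete with an oracle that knows the loss follows Xie, Kou and Brown (2012). Our telescoping sum adapts an idea from estimation with monotone missing data (Anderson, 1957) and multilevel Monte Carlo (Giles, 2008), and its analysis uses stability in the spirit of Bousquet and Elisseeff (2002). Chamberlain (2022) and Lee (2025) show that feedback can prevent identification of mean coefficients. Our negative results concern a different object, which one further period does identify.

**Outline.** Section 2 states the model and assumptions. Section 3 develops the risk estimator. Section 4 applies it to forecast combinations and gives the lower bounds. Section 5 concludes. Proofs are in the appendix.

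## 2 Setup and assumptions

### 2.1 Panel regression model

The model is

$$
y_{it}=\alpha_i+\beta_i'x_{it}+\varepsilon_{it}=\theta_i'w_{it}+\varepsilon_{it},\qquad i=1,\dots,N,
$$

where $w_{it}=(1,x_{it}')'$ has fixed dimension $K$ and is known before $y_{it}$. We observe $(y_{it},w_{it})$ for $t=1-H,\dots,T$, with $T\ge2$, and also $w_{i,T+1}$. The target is $y_{i,T+1}$.

For a date $t$ and a window length $m$, define

$$
S_{it,m}=\sum_{s=t-m}^{t-1}w_{is}w_{is}',\qquad 
\hat\theta_{it,m}=S_{it,m}^{-1}\sum_{s=t-m}^{t-1}w_{is}y_{is},\qquad
u_{it,m}=w_{it}'(\hat\theta_{it,m}-\theta_i).
$$

The forecast error is $e_{it,m}=y_{it}-w_{it}'\hat\theta_{it,m}=\varepsilon_{it}-u_{it,m}$. We omit $(t,m)$ when it equals $(T+1,T)$ and write $w_i=w_{i,T+1}$. The individual forecast is then $w_i'\hat\theta_i$. The pooled forecast is $w_i'\tilde\theta$, where $\tilde\theta$ is pooled least squares on $t=1,\dots,T$.

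**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|X\|_p=(\mathrm E\|X\|^p)^{1/p}$, $\log^+=\max(\log,0)$ and $m_0=\lfloor T/2\rfloor$. The positive constants $c$ and $C$ may change between occurrences. They depend only on $K$ and on the constants and exponents in the assumptions, and never on $N$, $T$ or $H$.

### 2.2 Assumptions

Let $\mathcal F_t$ be generated by all coefficients, all regressors dated $t$ or earlier, and all errors dated before $t$.

**Assumption 1.** $\mathrm E(\varepsilon_{it}\mid\mathcal F_t)=0$.

**Assumption 2.** For each $i$, the sequence $(\theta_i,w_{it},\varepsilon_{it})_{t\in\mathbb Z}$ is strictly stationary.

**Assumption 3.** For some $p\in(24,\infty]$ and $q\in[4,\infty)$ with $6/p+1/q\le1/4$,
$$\|w_{it}\|_p\le C,\qquad \|TS_{it,m_0}^{-1}\|_p\le C,\qquad \|\varepsilon_{it}\|_q\le C,\qquad \|\theta_i\|_q<\infty .$$

**Assumption 4.** $\operatorname{Var}(\sum_i f_i)\le C\sum_i\operatorname{Var}(f_i)$ whenever each $f_i$ is a square-integrable function of the coefficients and path of unit $i$.

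Assumption 1 is weak exogeneity. It permits conditional heteroskedasticity, and the regressors may depend on $\theta_i$ and past outcomes in an unknown way. Assumption 2 imposes neither ergodicity nor a common law across units. PPT assume only covariance stationarity, and Proposition 5(d) shows that this is not enough.

With $p=\infty$ and $q=4$, Assumption 3 corresponds to PPT's bounds on the predictors, sample covariance matrices and errors. We apply the matrix bound to half-samples, which their jackknife also inverts, and we add a fourth moment for $\theta_i$. Finite $p$ allows unbounded regressors. Assumption 4 holds for independent units, as in PPT, and more generally when the matrix of maximal correlations between units has bounded row sums.

Let $\bar Q=N^{-1}\sum_i\mathrm E(w_{it}w_{it}')$, and let $\theta^\circ=\bar Q^{-1}N^{-1}\sum_i\mathrm E(w_{it}w_{it}'\theta_i)$ be the population pooled coefficient. Set

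$$
\rho_i=T^{-1/2}+\|\theta_i-\theta^\circ\|_q,\qquad \rho^4=N^{-1}\textstyle\sum_i\rho_i^4 .
$$

**Assumption 5.** $\min_{\vartheta}N^{-1}\sum_i\mathrm E[w_i'(\hat\theta_i-\vartheta)]^2\ge c\rho^2$.

This says that no common coefficient reproduces the individual forecasts. It keeps the denominator of the optimal weight away from zero on its natural scale. The size of the heterogeneity is unrestricted and may be zero, of order $T^{-1/2}$, or large.

## 3 Theoretical results on forecast risk

### 3.1 An unbiased estimator

Consider forecasts $w_i'\hat\theta_i-\lambda'z_i$, where $z_i=z_{i,T+1,T}$. The $M$-vector $z_{it,m}$ is a known function of $w_{it}$ and the preceding $m$ observations on unit $i$, and this function does not depend on $t$. For any $\lambda$ computed from the data, the average MSFE conditional on $\mathcal F_{T+1}$ is $N^{-1}\sum_i\mathrm E(\varepsilon_{i,T+1}^2\mid\mathcal F_{T+1})+L(\lambda)$, where

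$$
L(\lambda)=N^{-1}\sum_iu_i^2-2\lambda'b_N+\lambda'\hat G\lambda,\qquad
b_N=N^{-1}\sum_iu_iz_i,\qquad \hat G=N^{-1}\sum_iz_iz_i' .
$$

Write $b=\mathrm Eb_N$ and $G=\mathrm E\hat G$. Since $\hat G$ is observed, only the cross moment has to be estimated.

If $H>T$, discard the oldest periods, so that $H\le T$. The statistic $g_{it,m}=-e_{it,m}z_{it,m}$ has mean $\mathrm E(u_{it,m}z_{it,m})$ and is observed on the last $n_m=T+H-m$ dates of the sample. With $H=1$, the hold-out statistic $g_{iT,T}$ is thus unbiased. However, it contains the undiluted noise $\varepsilon_{iT}z_{iT,T}$, which costs order $1/N$ in MSFE.

Shorter windows can be evaluated on more dates, and adjacent windows give similar forecasts. We therefore start from the half-length window and lengthen it one observation at a time, averaging each increment over every date on which it is observed. With $m_1=\min(T,T+H-1)$, let $\hat b=N^{-1}\sum_i\hat b_i$, where

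$$
\hat b_i=\frac1{n_{m_0}}\sum_{t=T+1-n_{m_0}}^{T}g_{it,m_0}
+\sum_{m=m_0+1}^{m_1}\frac1{n_m}\sum_{t=T+1-n_m}^{T}(g_{it,m}-g_{it,m-1}). \tag{2}
$$

Suppose that $G$ is positive definite and that, for $m_0\le m\le m'\le T$,

$$
\|G^{-1/2}z_{it,m}\|_4\le A_i,\qquad
\|G^{-1/2}(z_{it,m'}-z_{it,m})\|_4\le A_i\sqrt{(m'-m)/T}. \tag{3}
$$

Put $\bar A=(N^{-1}\sum_iA_i^4)^{1/2}$. In the applications of Section 4 we verify (3) with $\bar A\le CM$.

**Proposition 1.** *Under Assumptions 1–4 and (3):*

*(a) If $H\ge1$, then $\mathrm E\hat b=b$.*

*(b) For every $H\ge0$,*
$$\mathrm E\|G^{-1/2}(\hat b-b)\|^2+\mathrm E\|G^{-1/2}(\hat b-b_N)\|^2\le C\bar A\,r_{NT}.$$

### 3.2 An oracle inequality

For a nonempty closed convex set $\Lambda\subseteq\mathbb R^M$, let $\hat\lambda_\Lambda$ minimize $\lambda'\hat G\lambda-2\lambda'\hat b$ over $\Lambda$.

**Proposition 2.** *Let Assumptions 1–4 and (3) hold, and let $\eta\in(0,1)$. With probability at least $1-\eta-C\bar A^2/N$, the matrix $\hat G$ is positive definite and, simultaneously for all such $\Lambda$,*
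$$L(\hat\lambda_\Lambda)-\min_{\lambda\in\Lambda}L(\lambda)\le C\bar A\,r_{NT}/\eta .$$

The benchmark is an oracle that knows every $\theta_i$ and chooses $\lambda$ after seeing the data. Because the bound is simultaneous, $\Lambda$ may depend on the data, for example through $\tilde\theta$.

## 4 Forecast combinations

### 4.1 Individual and pooled forecasts

The combined forecast is $\omega w_i'\hat\theta_i+(1-\omega)w_i'\tilde\theta$. In our notation, with expectations also taken over $w_i$, the components of PPT's weight are

$$
\Delta=\frac1N\sum_i\mathrm E[w_i'(\theta^\circ-\theta_i)]^2,\qquad
h=\frac TN\sum_i\mathrm Eu_i^2,\qquad
\psi=\frac TN\sum_i\mathrm E[u_iw_i'(\theta^\circ-\theta_i)] .
$$

Their Proposition 3 states that the weight minimizing the realized average squared error is $\omega^*+O_p(N^{-1/2})$, where

$$
\omega^*=\frac{\Delta-T^{-1}\psi}{D},\qquad D=\Delta+T^{-1}h-2T^{-1}\psi .
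$$

With $d_i=w_i'(\hat\theta_i-\theta^\circ)=u_i-w_i'(\theta^\circ-\theta_i)$, this becomes

$$
D=N^{-1}\sum_i\mathrm Ed_i^2,\qquad 1-\omega^*=D^{-1}N^{-1}\sum_i\mathrm E(u_id_i). \tag{4}
$$

The population MSFE at weight $\omega$, with $\theta^\circ$ in place of $\tilde\theta$, exceeds its minimum by $D(\omega-\omega^*)^2$.

Take $z_{it,m}=(w_{it}'\hat\theta_{it,m},\,w_{it}')'$ and $\tilde\tau=(1,-\tilde\theta')'$. The combined forecast corresponds to $\lambda=(1-\omega)\tilde\tau$, and our estimator is

$$
\hat\omega=1-\frac{\tilde\tau'\hat b}{N^{-1}\sum_i[w_i'(\hat\theta_i-\tilde\theta)]^2}. \tag{5}
$$

**Proposition 3.** *Let Assumptions 1–5 hold, $\eta\in(0,1)$ and $N\ge C/\eta$. Each of the following holds with probability at least $1-\eta$.*

*(a) $D(\hat\omega-\omega^*)^2\le Cr_{NT}/\eta$.*

*(b) The conditional MSFE of the combined forecast at $\hat\omega$ exceeds its minimum over $\omega\in\mathbb R$ by at most $Cr_{NT}/\eta$.*

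Since $D\ge c/T$, part (a) gives

$$\hat\omega-\omega^*=O_p\big(\sqrt{\ell/N}+\mathbf 1\{H=0\}\,T^{-1/2}\big).$$

For fixed $T$ and $H\ge1$ this is $O_p(N^{-1/2})$.

To compare with PPT's estimator, take $y_{it}=\alpha_i+\varepsilon_{it}$ with i.i.d. $\mathrm N(0,\sigma^2)$ errors, independent i.i.d. intercepts of variance $\Delta$, and even $T$. Their estimator of $\Delta$ is the sample variance of the unit means and tends to $\Delta+\sigma^2/T$ as $N\to\infty$. Kutta et al. (2025, Lemma 2.6) find the same bias in the corresponding plug-in statistic. PPT's estimator of $h$ tends to $\sigma^2$, and their estimator of $\psi$ is zero. At $\Delta=0$ their weight therefore tends to $1/2$, whereas $\omega^*=0$. The excess MSFE is $\sigma^2/(4T)$.

### 4.2 Fixed effects, matrix and unit-specific weights

For $\mathcal J\subseteq\{1,\dots,K\}$, define $\rho_{i\mathcal J}$ and $\rho_{\mathcal J}$ like $\rho_i$ and $\rho$, using only the coefficients in $\mathcal J$. Call $z$ *regular* if, after a fixed nonsingular linear transformation, the eigenvalues of $G$ are at least $c$ and each coordinate is either a scalar $v_{it,m}$ or of the form $v_{it,m}'(\hat\theta_{it,m}-\theta^\circ)_{\mathcal J}/\rho_{\mathcal J}$, where

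$$
\|v_{it,m}\|_p\le C,\qquad \|v_{it,m'}-v_{it,m}\|_{p/3}\le C\sqrt{(m'-m)/T}. \tag{6}
$$

The forecaster does not need to know the transformation.

**Proposition 4.** *Let Assumptions 1–4 hold, let $z$ be regular, and let $N\ge CM^2/\eta$. With probability at least $1-\eta$, for all nonempty closed convex $\Lambda$,*
$$L(\hat\lambda_\Lambda)-\min_{\Lambda}L\le CMr_{NT}/\eta .$$

Window averages of $w_{is}$ and $w_{is}w_{is}'$ change by at most $C(m'-m)/T$ in $L^p$ and $L^{p/2}$, respectively. Hence (6) holds in the following cases, and only the eigenvalue condition remains to be assumed.

* *Individual and fixed effects forecasts* (PPT, Proposition 4). Let $v_{it,m}$ be $x_{it}$ minus its window mean. Take $z=(v'\hat\beta_{it,m},v')'$ and $\lambda=(1-\omega)(1,-\hat\beta_{\rm FE}')'$.
* *Matrix weights.* Stacking $w_{it}\otimes\hat\theta_{it,m}$ and $w_{it}$ covers all forecasts $w_i'\{\mathcal W\hat\theta_i+(I-\mathcal W)\bar\theta\}$ with a common matrix $\mathcal W$, where $\bar\theta$ may be the pooled or the mean group estimator.
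* *Unit-specific weights.* Let $1-\omega_i=\sum_l\lambda_lf_l(w_i,S_i/T)$, with each $f_l$ bounded and uniformly Lipschitz in its second argument. Stack $(v'\hat\theta_{it,m},v')'$ over $v=f_l(w_{it},S_{it,m}/m)w_{it}$. PPT's unit-specific weights require strict exogeneity and uncorrelated heterogeneity. Optimality within this class requires neither.

### 4.3 Limits to the estimation of combination weights

Let $\mathcal P$ be the class of models with $K=2$, i.i.d. units, $|x_{it}|\le1$, and $\varepsilon_{it}\sim\mathrm N(0,1)$ independent of $\mathcal F_t$, that satisfy Assumptions 1–5 with $p=\infty$, $q=4$ and suitable absolute constants. Say that $r$ is a *lower bound* for a class if every estimator $\check\omega$ satisfies

$$\mathrm P\{D(\check\omega-\omega^*)^2\ge r\}\ge1/3$$

under some model in the class.

**Proposition 5.** *There are absolute constants $c>0$ and $T_0$ such that the following hold for $T\ge T_0$.*

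*(a) For all $N$ and $H$, $c/(NT)$ is a lower bound for $\mathcal P$.*

*(b) If $H=0$, two models in $\mathcal P$ give the data the same distribution and have optimal weights at least $cT^{-1/2}$ apart. For every $N$, $c/T^2$ is a lower bound.*

*(c) If $H\ge1$ and $N\ge T^3\ell$, then $c\ell/(NT)$ is a lower bound for $\mathcal P$.*

*(d) Replace Assumption 2 by the requirements that $(w_{it})_t$ be strictly stationary and that the law of $(\theta_i,w_{it},\varepsilon_{it})$ not depend on $t$. If $H\le T$, two models in the enlarged class give the data the same distribution and have optimal weights at least $c$ apart. For every $N$, $c/T$ is a lower bound.*

The rate in Proposition 3(a) is therefore minimax in the following cases.

| Spare periods | Cross-section | Minimax excess MSFE |
|---|---|---|
| $H=0$ | $N\ge T\ell$ | $T^{-2}$ |
| $1\le H\le T$ | $N\ge T^3\ell$ | $\{1+\log(T/H)\}/(NT)$ |
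| $H\ge T$ | $N\ge C$ | $1/(NT)$ |

These cases include $N\to\infty$ for every fixed $T\ge T_0$ and every $H$. For smaller cross-sections our bounds differ by at most a multiple of $\ell$, and we do not close that gap.

The models in (b) and (d) also satisfy PPT's Assumptions 1–9. The lower bounds are worst cases over the feedback mechanism, and they do not rule out faster rates in a parametric submodel such as a Gaussian autoregression.

## 5 Conclusion

The optimal combination of individual and pooled forecasts is feasible in short stationary panels with weakly exogenous regressors and correlated heterogeneity. One period outside the estimation window is sufficient and, in general, necessary. In large cross-sections the first spare period removes a loss of order $T^{-2}$, while all further periods together save only a factor of order $\log T$. The same estimator covers fixed effects, matrix and unit-specific combinations under weak cross-sectional dependence. Our results concern rates, and we have not studied the size of the constants in simulations or applications.

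# Mathematical appendix

## A Lemmas

We use Burkholder's (1973) inequality in the following form. If $(X_s)$ are martingale differences and $2\le r<\infty$, then $\|\sum_sX_s\|_r\le C_r(\sum_s\|X_s\|_r^2)^{1/2}$.

**Lemma 1.** *Let Assumptions 1 and 3 hold, and put $1/p_1=2/p+1/q$ and $1/p_2=5/p+1/q$. For $m_0\le m\le m'\le T$,*
$$\|\hat\theta_{it,m}-\theta_i\|_{p_1}+\|u_{it,m}\|_4\le CT^{-1/2},$$
$$\|\hat\theta_{it,m'}-\hat\theta_{it,m}\|_{p_2}+\|u_{it,m'}-u_{it,m}\|_4\le C\sqrt{m'-m}/T .$$

*Proof.* Drop $i$ and $t$. Since $S_m\succeq S_{m_0}$, we have $\|S_m^{-1}\|_p\le C/T$. By Burkholder's inequality with $1/r=1/p+1/q$, a sum of $n$ terms $w_s\varepsilon_s$ has $L^r$ norm at most $C\sqrt n$. Hölder's inequality gives the bound on $\hat\theta_m-\theta$.

The normal equations give
$$\hat\theta_{m'}-\hat\theta_m=S_{m'}^{-1}\sum_{s=t-m'}^{t-m-1}\{w_s\varepsilon_s-w_sw_s'(\hat\theta_m-\theta)\}.$$
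The $L^{p_2}$ norm is at most $C\sqrt{m'-m}/T+C(m'-m)T^{-3/2}\le C\sqrt{m'-m}/T$. Multiplying by $w_t'$ and using $6/p+1/q\le1/4$ gives the bounds for $u$. ∎

**Lemma 2.** *Let Assumptions 1–3 hold.*

*(a) $cI\preceq\bar Q\preceq CI$.*

*(b) A regular $z$ satisfies (3) with $\bar A\le CM$.*

*(c) Under Assumption 5, $z_{it,m}=(w_{it}'\hat\theta_{it,m},w_{it}')'$ is regular.*

*Proof.* (a) The upper bound follows from Assumption 3. For a unit vector $a$, stationarity and Jensen's inequality give
$$m_0\,\mathrm E(a'w_{it})^2=\mathrm E(a'S_{it,m_0}a)\ge1/\mathrm E\|S_{it,m_0}^{-1}\|\ge cT.$$

(b) The norms in (3) are invariant under nonsingular linear transformations. We may therefore work with the transformed vector, for which $\|G^{-1/2}\|\le C$. By Lemma 1, $\|(\hat\theta_{it,m}-\theta^\circ)_{\mathcal J}\|_{p_1}\le C\rho_{i\mathcal J}$. The increment of $v_m'(\hat\theta_m-\theta^\circ)_{\mathcal J}$ is
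$$(v_{m'}-v_m)'(\hat\theta_{m'}-\theta^\circ)_{\mathcal J}+v_m'(\hat\theta_{m'}-\hat\theta_m)_{\mathcal J}.$$
By (6), Lemma 1 and Hölder's inequality, coordinate $l$ of $z$ has $L^4$ norm at most $A_{il}$ and increments at most $A_{il}\sqrt{(m'-m)/T}$, where $A_{il}$ equals $C$ or $C\rho_{i\mathcal J}/\rho_{\mathcal J}$. In both cases $N^{-1}\sum_iA_{il}^4\le C$. Thus (3) holds with $A_i^2=C\sum_lA_{il}^2$, and Minkowski's inequality gives $\bar A\le CM$.

(c) Transform $z_{it,m}$ to $(w_{it}'(\hat\theta_{it,m}-\theta^\circ)/\rho,\,w_{it}')'$. Only the eigenvalue bound needs proof. Let $\mathcal N^2=N^{-1}\sum_i\mathrm E(a_0d_i/\rho+a'w_i)^2$. Assumption 5 gives $\mathcal N\ge c|a_0|$. Part (a) and $D\le C\rho^2$ give $\mathcal N\ge c\|a\|-C|a_0|$. Together these imply $\mathcal N\ge c(|a_0|+\|a\|)$. ∎

## B Proofs of the upper bounds

### B.1 Proof of Proposition 1

Since $\hat b$ and $b_N$ are linear in $z$, we may take $G=I$. Fix a unit and drop $i$ where possible. Put $U_{t,m}=u_{t,m}z_{t,m}$, so that $g_{t,m}=U_{t,m}-\varepsilon_tz_{t,m}$. By Lemma 1 and (3),

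$$
\|U_{t,m}\|_2\le CA_iT^{-1/2},\qquad \|U_{t,m'}-U_{t,m}\|_2\le CA_iT^{-1/2}\sqrt{(m'-m)/T}. \tag{7}
$$

*Mean.* The vector $z_{t,m}$ is $\mathcal F_t$-measurable, so Assumptions 1 and 2 give $\mathrm Eg_{t,m}=\mathrm EU_{T+1,m}$. The expectation of (2) telescopes to $\mathrm EU_{T+1,m_1}$. If $H\ge1$, then $m_1=T$, which proves (a). If $H=0$, then $m_1=T-1$, and the bias has norm at most $CA_i/T$ by (7).

*Variance.* We regroup (2) by date. Let $t=T+1-j$ with $1\le j\le n_{m_0}$, and note that $T/2\le n_{m_0}\le2T$. The longest window used at date $t$ is $m(t)=\min(m_1,T+H-j)$, and $n_{m(t)}=\nu_j:=\max(H,j)$. For an array $X$, summation by parts gives

$$
\begin{aligned}
V_t(X)&:=\frac{X_{t,m_0}}{n_{m_0}}+\sum_{m=m_0+1}^{m(t)}\frac{X_{t,m}-X_{t,m-1}}{n_m}\\
&=\frac{X_{t,m(t)}}{n_{m_0}}+\sum_{m=m_0}^{m(t)-1}\frac{X_{t,m(t)}-X_{t,m}}{n_m(n_m-1)} .
\end{aligned}
$$

Suppose that, in some norm, $X_{t,m}$ is bounded by $B$ and its increments by $B\sqrt{(m'-m)/T}$. In the last sum, $m(t)-m\le n_m$ and $n_m-1\ge n_m/2$. In the same norm, $V_t(X)$ is therefore at most

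$$
\frac{2B}{T}+\frac{2B}{\sqrt T}\sum_{n>\nu_j}n^{-3/2}\le\frac{CB}{\sqrt{T\nu_j}}. \tag{8}
$$

Now $\hat b_i=\sum_tV_t(U)-\sum_t\varepsilon_tV_t(z)$. By (7), (8) and the triangle inequality,
$$\Big\|\sum_tV_t(U)\Big\|_2\le\frac{CA_i}{T}\sum_{j\le2T}j^{-1/2}\le CA_iT^{-1/2}.$$
The terms $\varepsilon_tV_t(z)$ are martingale differences. By (3) and (8),
$$\Big\|\sum_t\varepsilon_tV_t(z)\Big\|_2^2\le\sum_t\|\varepsilon_t\|_4^2\|V_t(z)\|_4^2\le\frac{CA_i^2}{T}\sum_{j\le2T}\frac1{\nu_j}\le\frac{CA_i^2\ell}{T}.$$

Apply Assumption 4 to each coordinate and use $N^{-1}\sum_iA_i^2\le\bar A$. This gives $\mathrm E\|\hat b-\mathrm E\hat b\|^2\le C\bar A\ell/(NT)$. Likewise, (7) gives $\mathrm E\|b_N-b\|^2\le C\bar A/(NT)$. The squared bias is at most $C\bar A\,\mathbf 1\{H=0\}/T^2$, and (b) follows. ∎

### B.2 Proof of Proposition 2

Let $\Gamma=G^{-1/2}\hat GG^{-1/2}$. Assumption 4, applied to each entry, and (3) give

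$$
\mathrm E\|\Gamma-I\|^2\le C\bar A^2/N. \tag{9}
$$

Hence $\hat G\succeq G/2$ with probability at least $1-C\bar A^2/N$. On this event, take $\lambda\in\Lambda$ and put $a=\hat\lambda_\Lambda-\lambda$. By convexity of $\Lambda$, the estimated criterion at $\lambda$ exceeds its minimum by at least $a'\hat Ga$. Therefore
$$L(\hat\lambda_\Lambda)-L(\lambda)\le-a'\hat Ga+2a'(\hat b-b_N)\le\|\hat G^{-1/2}(\hat b-b_N)\|^2\le2\|G^{-1/2}(\hat b-b_N)\|^2 .$$
The right side does not involve $\Lambda$. Proposition 1 and Markov's inequality complete the proof. ∎

### B.3 Proofs of Propositions 3 and 4

Proposition 4 follows from Proposition 2 and Lemma 2(b). By Lemma 2(c), Proposition 3(b) is the special case $\Lambda=\mathbb R\tilde\tau$.

For Proposition 3(a), let $\hat Q=(NT)^{-1}\sum_i\sum_{t=1}^Tw_{it}w_{it}'$. Then
$$\hat Q(\tilde\theta-\theta^\circ)=\frac1{NT}\sum_i\sum_{t=1}^Tw_{it}\{w_{it}'(\theta_i-\theta^\circ)+\varepsilon_{it}\}.$$
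The right side has mean zero by the definition of $\theta^\circ$. The time average for unit $i$ has $L^2$ norm at most $C\rho_i$, so the right side has second moment at most $C\rho^2/N\le CD/N$. Also $\mathrm E\|\hat Q-\bar Q\|^2\le C/N$.

Put $\tau=(1,-\theta^{\circ\prime})'$, $\gamma=G^{1/2}\tau/\sqrt D$ and $\tilde\gamma=G^{1/2}\tilde\tau/\sqrt D$. Then $\|\gamma\|=1$ and
$$\|\tilde\gamma-\gamma\|^2=(\tilde\theta-\theta^\circ)'\bar Q(\tilde\theta-\theta^\circ)/D.$$
Lemma 2, Proposition 1, (9) and Markov's inequality show that, for $N\ge C/\eta$ and with probability at least $1-\eta$,
$$\|\tilde\gamma-\gamma\|+\|\Gamma-I\|\le\frac{C}{\sqrt{N\eta}}\le\frac14,\qquad\|G^{-1/2}(\hat b-b)\|\le C\sqrt{r_{NT}/\eta}.$$
By (4) and (5),
$$\sqrt D(1-\hat\omega)=\frac{\tilde\gamma'G^{-1/2}\hat b}{\tilde\gamma'\Gamma\tilde\gamma},\qquad\sqrt D(1-\omega^*)=\gamma'G^{-1/2}b .$$
The Cauchy–Schwarz inequality gives $\|G^{-1/2}b\|^2\le N^{-1}\sum_i\mathrm Eu_i^2\le C/T$. Subtracting the two expressions,
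$$\sqrt D\,|\hat\omega-\omega^*|\le C\sqrt{r_{NT}/\eta}+C/\sqrt{NT\eta}\le C\sqrt{r_{NT}/\eta}.\qquad\blacksquare$$

## C Panels with hidden feedback: Proof of Proposition 5

We perturb a strictly exogenous model so that the sign of the regressor depends on a distant outcome and on the part of the slope that past data do not reveal. This changes the optimal weight. It can be detected only when the distant outcome and the current outcome are both observed. For part (c), occasional spells with $x_t=0$ are used to prevent later outcomes from revealing the perturbation.

Throughout, we describe one unit and take $T$ larger than an absolute constant.

### C.1 The baseline model

Under $\mathrm P_0$ the following are independent:

* a fair sign $\zeta$, i.i.d. fair signs $s_t$, and i.i.d. standard normal variables $\xi_t$;
* a clock $k_t=k_0+t \pmod 5$, with $k_0$ uniform;
* a stationary regime process $R_t$.

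In the *plain design*, $R_t\equiv0$. In the *dormant design*, let $J=\lfloor T/8\rfloor$ and $\pi=1/(8J)$, and let $R_t$ be a Markov chain on $\{0,\dots,2J\}$. From $0$ it moves to $1$ with probability $\pi$ and otherwise stays. It then moves deterministically through $1\to2\to\dots\to2J\to0$. Thus $\mathrm P_0(R_t=0)=4/5$.

Let $a_t=0$ if $1\le R_t\le J$, and $a_t=1$ otherwise. Let $\sigma_t$ equal $1$ if $k_t=0$, $-1$ if $k_t=1$, and $s_t$ otherwise. Define

$$
\theta=(0,\beta)',\quad\beta=\zeta/\sqrt T,\qquad x_t=a_t\sigma_t,\qquad\varepsilon_t=\sigma_t\xi_t,\qquad v_t=a_t\beta+\xi_t .
$$

Then $y_t=\sigma_tv_t$, and the errors are i.i.d. standard normal and independent of $\theta$ and the regressors. Put $I_t=\mathbf 1\{R_t=0,\ k_t\notin\{0,1\}\}$, so that $x_t=s_t$ when $I_t=1$.

Every window of length $m_0$ contains $\lfloor T/8\rfloor$ consecutive dates with $a_t=1$. It therefore contains at least $cT$ dates with $x_t=1$ and at least $cT$ dates with $x_t=-1$, whatever the signs $s_t$. Hence $\|S_{t,m}^{-1}\|\le C/T$ for $m\ge m_0$.

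Write $S=S_{T+1,T}$, $w=w_{T+1}$ and $\hat\theta=(\hat\alpha,\hat\beta)'=S^{-1}Y$, where $Y=\sum_{t=1}^T(\sigma_tv_t,\,a_tv_t)'$. Given $(\zeta,R,k,s)$, each coordinate of $Y$ is normal with absolute mean at most $\sqrt T$ and variance at most $T$. It follows that

$$
\mathrm E_0(w'\hat\theta)^4\le\frac C{T^2},\qquad
\mathrm E_0[w'(\hat\theta-\vartheta)]^2\ge\mathrm E_0(w'S^{-1}w)\ge\frac1{2T}\quad\text{for all }\vartheta. \tag{10}
$$

Since $\theta^\circ=0$ and $\rho=2T^{-1/2}$, we have $\mathrm P_0\in\mathcal P$. In any model with $\theta^\circ=0$, equation (4) reads

$$
D=\mathrm E(w'\hat\theta)^2,\qquad\omega^*=\mathrm EF/D,\qquad F=\beta x_{T+1}(\hat\alpha+\hat\beta x_{T+1}). \tag{11}
$$

Under $\mathrm P_0$ we have $\psi=0$, so the optimal weight satisfies $\omega_0^*\in[0,1]$.

### C.2 The perturbations

Define
$$\mu_t=\tanh\Big(T^{-1/2}\sum_{l=t-2T}^{t-1}a_lv_l\Big),\qquad\mu_t^+=\tanh\Big(T^{-1/2}\sum_{l=t-2T}^{t}a_lv_l\Big).$$
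Let $\mathcal G_{t,t'}$ be generated by the entire paths of $R,k,s$ and by $v_{t-2T},\dots,v_{t'}$. Bayes' rule gives

$$
\mathrm E_0(\zeta\mid\mathcal G_{t,t'})=\tanh\Big(T^{-1/2}\sum_{l=t-2T}^{t'}a_lv_l\Big). \tag{12}
$$

In the plain design let $\kappa_t=\zeta-\mu_t$. In the dormant design let
$$\kappa_t=\mu_t^+-\mu_t+\pi^{-1}\mathbf 1\{R_{t+1}=1\}(\zeta-\mu_t^+).$$
On $\{R_t=0\}$, averaging this over the transition to $R_{t+1}$ again gives $\zeta-\mu_t$. For $j<t$, put
$$\phi_{jt}=I_jI_t\,s_js_t\operatorname{sgn}(v_j)\,\kappa_t .$$
The signs $(s_l)$ enter $\phi_{jt}$ only through the factor $s_js_t$.

**Lemma 3.** *Let $H\le T$, and let $\Phi=\sum_{1-H\le j<t\le T+1}\delta_{t-j}\phi_{jt}$ satisfy $|\Phi|\le1/2$. Write $X_t=(R_t,k_t,s_t,\xi_t)$. There is a model $\mathrm P_1\in\mathcal P$ with $\theta^\circ=0$ under which $(\zeta,X_{1-H},\dots,X_{T+1})$ has the same law as under $(1+\Phi)\mathrm P_0$.*

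*Proof.* For an interval $\mathcal I\subseteq[1-H,T+1]$, the density of $(\zeta,X_{\mathcal I})$ relative to $\mathrm P_0$ is
$$1+\sum_{j<t,\ j,t\in\mathcal I}\delta_{t-j}\,\mathrm E_0(\phi_{jt}\mid\zeta,X_{\mathcal I}),$$
because every other term contains an independent fair sign that integrates to zero. This expression is shift invariant. Hence the intervals $[1-H,T]$ and $[2-H,T+1]$ have the same joint law with $\zeta$, and each single date has its baseline law.

Use the conditional law of $X_{T+1}$ given $\zeta$ and the preceding $T+H$ values as a transition kernel. The equality of the two marginals makes the resulting process stationary, so it extends to all $t\in\mathbb Z$. Call its law $\mathrm P_1$.

The density on the full interval does not involve $\xi_{T+1}$. Terms with $t\le T$ do not contain it, and in terms with $t=T+1$ averaging over $R_{T+2}$ replaces $\kappa_{T+1}$ by $\zeta-\mu_{T+1}$. Under the kernel, $\xi_t$ is therefore standard normal and independent of $\zeta$, the past, and $(R_t,k_t,s_t)$. Consequently $\varepsilon_t$ is standard normal and independent of $\mathcal F_t$.

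The almost sure bounds in Assumption 3 carry over by absolute continuity. The values of $\theta^\circ$ and $\rho$ are unchanged. Assumption 5 follows from (10), since the density is at least $1/2$. ∎

**Lemma 4.** *In both designs:*

*(a) $\mathrm E_0[I_jI_{T+1}|v_j|(1-\zeta\mu_{T+1})]\ge c$ for $1\le j\le T$.*

*(b) $\mathrm E_0(F\phi_{j,T+1})\ge cT^{-3/2}$ for $1\le j\le T$.*

*(c) $|\mathrm E_0(F\phi_{jt})|\le CT^{-5/2}$ for $j<t\le T$.*

*Proof.* (a) By independence of $R$ and $k$, $\mathrm P_0(I_jI_{T+1}=1)\ge\frac35\cdot\frac15$. Given $(\zeta,R,k)$, the argument of the hyperbolic tangent in $\mu_{T+1}$ has second moment at most $6$. It therefore exceeds $5$ in absolute value with probability at most $0.24$. Also, $|v_j|<1/2$ has conditional probability at most $0.4$. Thus the nonnegative variable $|v_j|(1-\zeta\mu_{T+1})$ is at least $(1-\tanh5)/2$ with conditional probability at least $0.36$.

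For the other parts, let $\partial_jf=\{f(s_j=1)-f(s_j=-1)\}/2$, so that $\mathrm E_0(s_jf)=\mathrm E_0\partial_jf$. Take $1\le j<t\le T$ with $I_jI_t=1$. Both $S$ and $Y$ are affine in $(s_j,s_t)$, because the diagonal of $S$ does not depend on the signs. Extend them affinely to $[-1,1]^2$. By convexity, $\|S^{-1}\|\le C/T$ throughout the square. Hence $\|\hat\theta\|\le C\Theta$ on the square, where
$$\Theta=T^{-1}(\|Y\|+|v_j|+|v_t|)$$
is evaluated at the realized signs and satisfies $\mathrm E_0(\Theta\mid R,k)\le CT^{-1/2}$.

Let $\Pi$ be the $2\times2$ matrix with zeros on the diagonal and ones off it. Differentiating $S\hat\theta=Y$ gives
$$\frac{\partial\hat\theta}{\partial s_j}=S^{-1}\{(v_j,0)'-\Pi\hat\theta\},\qquad
\frac{\partial^2\hat\theta}{\partial s_j\partial s_t}=-S^{-1}\Pi\Big(\frac{\partial\hat\theta}{\partial s_j}+\frac{\partial\hat\theta}{\partial s_t}\Big).$$
Finite differences are averages of these derivatives, and $(S^{-1})_{11}\ge1/S_{11}=1/T$. Therefore

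$$
\operatorname{sgn}(v_j)\,\partial_j\hat\alpha\ge\frac{|v_j|-C\Theta}{T},\qquad
\|\partial_j\partial_t\hat\theta\|\le\frac{C(|v_j|+|v_t|+\Theta)}{T^2}. \tag{13}
$$

The first inequality varies only $s_j$. It holds whenever $1\le j\le T$ and $I_j=1$, with $|v_t|$ omitted from $\Theta$.

(b) When $I_{T+1}=1$, we have $F=\beta(s_{T+1}\hat\alpha+\hat\beta)$. Averaging over $R_{T+2}$, $s_{T+1}$ and $s_j$ gives
$$\mathrm E_0(F\phi_{j,T+1})=T^{-1/2}\,\mathrm E_0[I_jI_{T+1}(1-\zeta\mu_{T+1})\operatorname{sgn}(v_j)\,\partial_j\hat\alpha].$$
By (a) and (13), this is at least $cT^{-3/2}-CT^{-2}$.

(c) If $j\le0$, then $F$ does not depend on $s_j$ and the expectation is zero. Otherwise it equals
$$\mathrm E_0[I_jI_t\operatorname{sgn}(v_j)\kappa_t\,\beta x_{T+1}\,w'\partial_j\partial_t\hat\theta].$$
In the plain design $|\kappa_t|\le2$. In the dormant design $|\kappa_t|\le2+2\pi^{-1}\mathbf 1\{R_{t+1}=1\}$, which is a function of $R$ with mean at most $4$. Condition on $(R,k)$ and apply (13). ∎

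### C.3 Completion of the proof

Consider two models with optimal weights $\omega_0^*,\omega_1^*$ and with $D_0,D_1\ge c/T$. Let $\chi^2$ be the chi-squared divergence between their laws for the data on one unit. If $\chi^2\le1/(16N)$, the total variation distance for $N$ units is at most $\frac12(e^{1/16}-1)^{1/2}<1/3$. Every estimator then errs by at least $|\omega_1^*-\omega_0^*|/2$, with probability at least $1/3$, under one of the two models. This is Le Cam's two-point method (Tsybakov, 2009, Chapter 2). It shows that

$$
c(\omega_1^*-\omega_0^*)^2/T\quad\text{is a lower bound.} \tag{14}
$$

For a perturbation with $|\Phi|\le1/2$ and $\theta^\circ=0$, we have $\chi^2=\mathrm E_0\{\mathrm E_0(\Phi\mid\text{data})^2\}$. By (10), $D_0$ and $D_1$ are of exact order $1/T$. Because $w'\hat\theta$ is observed, the Cauchy–Schwarz inequality and (10) give $|D_1-D_0|\le C\chi/T$. By (11),

$$
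D_1(\omega_1^*-\omega_0^*)=\mathrm E_0(F\Phi)-\omega_0^*(D_1-D_0)\ge\mathrm E_0(F\Phi)-C\chi/T. \tag{15}
$$

When $H\le T$, the data are $\mathcal G_{t,T}$-measurable for every $t\le T+1$. By (12) and iterated expectations, $\mathrm E_0(\kappa_{T+1}\mid\mathcal G_{T+1,T})=0$. Hence

$$
\mathrm E_0(\phi_{j,T+1}\mid\text{data})=0,\qquad 1-H\le j\le T. \tag{16}
$$

**Part (a).** Use the plain design, but let $\zeta$ be symmetric on $\{-1,0,1\}$ with $\mathrm P(\zeta\ne0)=\varpi$. These models satisfy (10) and belong to $\mathcal P$. Here $\omega^*=\varpi/(\varpi+h)$, where $h=T\,\mathrm E(w'S^{-1}w)\in[1/2,C]$ does not depend on $\varpi$.

Compare $\varpi=1/2$ with $\varpi=1/2+1/(8\sqrt N)$. The weights differ by at least $c/\sqrt N$. The divergence between the two laws of $\zeta$ is $1/(16N)$, and this bounds $\chi^2$ for every $H$. Apply (14).

**Part (b).** Use the plain design and Lemma 3 with $\Phi=\phi_{1,T+1}/4$. By (16), the data have the same law under both models. Lemma 4(b) and (15) give $\omega_1^*-\omega_0^*\ge cT^{-1/2}$. Apply (14).

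**Part (c).** Use the dormant design. For $m\le T$, lag $m$ contributes to $\Phi$ one pair with $t=T+1$ and $n_m$ pairs with $T+1-n_m\le t\le T$. By Lemma 4, there is an absolute constant $c_0\in(0,1/8]$ such that

$$
\sum_{t=T+1-n_m}^{T+1}\mathrm E_0(F\phi_{t-m,t})\ge cT^{-3/2}\qquad\text{whenever }H\le n_m\le\bar n:=\lfloor c_0T\rfloor. \tag{17}
$$

Let $\ell_*=\sum_{n=H}^{\bar n}1/n$, with an empty sum equal to zero. Then $\ell-C\le\ell_*\le\ell$. If $\ell_*$ is below a fixed absolute constant, the claim follows from (a). We may therefore suppose that $\ell_*$ is large, and in particular that $H\le\bar n$. Set
$$\delta=\frac16\sqrt{\frac{T}{N\ell_*}},\qquad\delta_m=\frac{\delta}{n_m}\,\mathbf 1\{H\le n_m\le\bar n\}.$$

*Size of the perturbation.* Among $n_m+1\le J+1$ consecutive dates, the event $R_{t+1}=1$ occurs at most once. Since $N\ge T^3\ell$,
$$|\Phi|\le\sum_m\delta_m(4n_m+16J)\le3\delta T\ell_*=\tfrac12\sqrt{T^3\ell_*/N}\le\tfrac12 .$$
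Thus Lemma 3 applies.

*Divergence.* Terms with $t=T+1$ vanish by (16). All other terms in $\Phi$ have $0\le T-t<J$. On $\{R_{t+1}=1\}$ we then have $a_l=0$ for $t<l\le T$, so (12) gives $\mathrm E_0(\zeta\mid\mathcal G_{t,T})=\mu_t^+$ on this event. Consequently $\mathrm E_0(\phi_{jt}\mid\text{data})=\mathrm E_0(\bar\phi_{jt}\mid\text{data})$, where
$$\bar\phi_{jt}=I_jI_t\,s_js_t\operatorname{sgn}(v_j)(\mu_t^+-\mu_t).$$
The $\bar\phi_{jt}$ are orthogonal, because they contain distinct products of independent signs. Moreover $\mathrm E_0\bar\phi_{jt}^2\le\mathrm E_0v_t^2/T\le2/T$. Jensen's inequality gives
$$\chi^2\le\frac2T\sum_mn_m\delta_m^2=\frac{2\delta^2\ell_*}{T}=\frac1{18N}.$$

*Separation.* By (17), $\mathrm E_0(F\Phi)\ge c\delta\ell_*T^{-3/2}\ge cT^{-1}\sqrt{\ell_*/N}$. For large $\ell_*$ this dominates $C\chi/T$ in (15). Hence $\omega_1^*-\omega_0^*\ge c\sqrt{\ell/N}$, and (14) gives the claim.

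**Part (d).** Use the plain design. Put $Z=\sum_{j=1}^TI_js_jv_j$ and
$$\Phi=\tfrac14I_{T+1}s_{T+1}\operatorname{sgn}(Z)(\zeta-\mu_{T+1}),$$
and let $\mathrm P_1=(1+\Phi)\mathrm P_0$ on the entire path. This alters only the conditional law of $s_{T+1}$ given $\zeta$, the clock and the past. Each error therefore remains standard normal and independent of $\mathcal F_t$.

Since $\mathrm E_0(\Phi\mid\mathcal G_{T+1,T})=0$, the laws of the data and of the whole regressor path are unchanged. The law of $(\zeta,X_t)$ is also unchanged. For $t\ne T+1$, integrate out $s_{T+1}$. For $t=T+1$, use that $Z$ is odd in $(s_1,\dots,s_T)$. The remaining assumptions follow as in Lemma 3, so $\mathrm P_1$ belongs to the enlarged class.

Averaging over $s_{T+1}$ gives
$$\mathrm E_0(F\Phi)=\tfrac14T^{-1/2}\,\mathrm E_0[I_{T+1}(1-\zeta\mu_{T+1})\operatorname{sgn}(Z)\,\hat\alpha].$$
Write $\hat\alpha=(Z+Z_0)/T-\bar x\hat\beta$, where $\bar x$ is the sample mean of $x_t$ and $Z_0=\sum_{j=1}^T(1-I_j)y_j$. The variable $Z_0$ does not involve the signs $s_j$, so it contributes zero. In the plain design, $\mathrm E_0|\bar x\hat\beta|\le\|\bar x\|_2\|\hat\beta\|_2\le C/T$.

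Khintchine's inequality states that $\mathrm E|\sum_js_jc_j|\ge c(\sum_jc_j^2)^{1/2}$ for fixed numbers $c_j$. The average of $|Z|$ over the signs is thus at least $cT^{-1/2}\sum_jI_j|v_j|$. Lemma 4(a) now gives $\mathrm E_0(F\Phi)\ge c/T-CT^{-3/2}$. By (15) with $\chi=0$, we obtain $\omega_1^*-\omega_0^*\ge c$, and (14) completes the proof. ∎
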